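# Minimax Regret of Pre-trained Bayesian Optimization with Non-matching Inputs and Continuous Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process (GP) prior for Bayesian optimization (BO) can be learned from evaluations of related functions. Wang et al. (2024) bounded the resulting simple regret when the domain is finite and every training function is observed at every input. They left non-matching inputs and continuous domains open. We determine the minimax regret in both settings, up to logarithmic factors, for uniformly random training inputs.

Suppose each of $N$ training functions is observed on its own random fraction $p$ of $M$ inputs, with at least two observations per function. Suppose the unknown prior has information gain at most $\rho$. The minimax simple regret after $T$ queries is then

$$\min\Big\{1,\ \sqrt{M/T},\ \sqrt{\rho/T}+\sqrt{\rho/(Np)}+(Np)^{-1/4}+\big(\rho^2/(TNp^2)\big)^{1/6}\Big\}.$$

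We also find the rate on $[0,1]^d$ for every Hölder smoothness. The method attaining these rates knows neither the mean, the kernel, the noise variance nor $\rho$.

## 1 Introduction

Guarantees for BO usually assume that the prior is given. HyperBO (Wang et al., 2024) instead learns it from training functions drawn from the same unknown GP. Its analysis needs a complete table of training data, with one entry for every function and every input. Records of past experiments seldom have this form. Different tasks are evaluated at different points, and on a continuous domain no input need appear twice.

This changes the statistical problem. Each covariance is seen in only a few tasks, or in none. An optimizer must therefore decide which function values to predict from learned correlations and which to measure directly. We find the optimal trade-off. Our contributions are:

1. **Regret bounds for non-matching inputs**, on finite and continuous domains (Theorem 1). No parametric form, stationarity, eigengap or incoherence is assumed. The bounds have no noise floor and need neither $N>T$ nor $N>M$.
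2. **Matching lower bounds for all algorithms** (Theorem 2). They show that the rate is not a sum of a training error and an optimization error: one term decays as $(NT)^{-1/6}$.
3. **The amount of training data needed.** Two observations per function suffice to reach the known-prior rate. With one observation, no number of training functions improves the worst-case rate.

We review related work in §2 and the bound of Wang et al. in §3. We formulate the problem in §4, describe pre-training in §5, and give the optimizer and its regret bounds in §6. Limitations are discussed in §7, and the proofs are in the appendices.

## 2 Literature Review

The closest results are those of Wang, Kim and Kaelbling (2018) and Wang et al. (2024). The earlier paper treats missing entries by assuming that the noisy data matrix can be completed exactly. It treats continuous domains by assuming a known finite basis and shared inputs. Both papers obtain bounds that decrease to a level proportional to the noise.

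Lin et al. (2026) fit a nonparametric prior from heterogeneous inputs, but their convergence theory concerns fully observed paths. Simchowitz et al. (2021) learn priors over finitely many arms from exploratory pulls, and control the loss through total variation distance. H. Wang (2026) analyzes GP-UCB with estimated Matérn parameters. We know of no earlier minimax regret rate for non-matching training inputs.

Covariance estimation from incomplete data is well studied for vectors (Lounici, 2014; Cai et al., 2021) and for curves (Hall, Müller and Wang, 2006; Yan and Yao, 2026). That work has no second stage in which queries can compensate for a poorly estimated covariance.

We borrow several tools:

- Products of two half-sample averages are used for subspace estimation by Kong et al. (2020). Duchi et al. (2022) show the importance of a second sample per task in a related problem.
- Repeated halving and the leave-one-out analysis of leverage scores come from Cohen et al. (2015) and Musco and Musco (2017).
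- The greedy variance argument is from Srinivas et al. (2010) and Vakili et al. (2021).
- We also use median-of-means estimates, local polynomials and the bandit change of measure of Auer et al. (2002).

## 3 Background

Let the domain have $M$ points, and let $N>M$ training functions be observed everywhere. For $N>T+4\log(12/\delta)$, Wang et al. (2024, §6.2.2) state that, with probability at least $1-\delta$,

$$R_T<O\Big(\sqrt{\tfrac{T}{N-T-1}}+\sqrt{\log\tfrac1\delta}\Big)\,O\big(\sqrt{\rho_T/T}+\sigma_*\big).\tag{1}$$

Here $R_T$ is the simple regret, $\rho_T$ is the maximum information gain and $\sigma_*^2$ is the noise variance. Our proofs do not use (1).

Our bounds contain powers of $\log M$, and some such factor is necessary. With $M$ independent standard normal values and fixed $T$, every method has regret of order $\sqrt{\log M}$.

## 4 Problem Formulation

**Assumption 1.** The training functions $f_1,\dots,f_N$ and the test function $f$ are i.i.d. draws from an unknown, possibly degenerate, $\mathcal{GP}(\mu^*,k^*)$ on $\mathfrak X$. Observations have independent $\mathcal N(0,\sigma_*^2)$ noise, with $\sigma_*$ unknown. The scale is normalized so that $\mathbb Ef(x)^2\le1$ for all $x$ and $0<\sigma_*\le1$.

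**Assumption 2.** Each training function is observed at $m$ inputs. The inputs are independent across functions and independent of the function values and noise. One of the following holds.

- **(F)** $|\mathfrak X|=M\ge2$, and the inputs form a uniformly random $m$-element subset.
- **(C)** $\mathfrak X=[0,1]^d$, the inputs are i.i.d. uniform, and $\mathbb E\|f\|_{C^\alpha}^2\le1$ for a known $\alpha>0$.

The Hölder norm $\|\cdot\|_{C^\alpha}$ controls derivatives up to order $\lceil\alpha\rceil-1$, and the $(\alpha-\lceil\alpha\rceil+1)$-Hölder seminorms of the highest ones. The design behind (1) is (F) with $m=M$.

*Metrics.* After $T$ noisy queries to $f$, an algorithm recommends $\hat x$ and has simple regret $R_T=\max_xf(x)-f(\hat x)$. Queries may repeat, so we allow repeated inputs in

$$\rho_T=\sup_{\boldsymbol x\in\mathfrak X^T}\tfrac12\log\big|I+\sigma_*^{-2}k^*(\boldsymbol x)\big|.$$

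For $\rho\ge1$, let $\mathcal P(\rho)$ be the set of ground truths $(\mu^*,k^*,\sigma_*)$ satisfying the assumptions and $\rho_T\le\rho$.

*Notations.* Large constants $C,C_i$, small constants $\kappa,\kappa_i$, and the constants in $\lesssim$ and $\asymp$ are absolute in (F). In (C) they depend only on $\alpha,d$. For $\delta\in(0,1/2)$, put $L=\lceil\log_2(4MNT/\delta)\rceil$ in (F) and $L=\lceil\log_2(4mNT/\delta)\rceil$ in (C). We write $\|v\|_H^2=v^\top Hv$, and $\|\cdot\|_F$ is the Frobenius norm.

## 5 Pre-training from Non-matching Inputs

Pre-training selects a set of *landmarks*, which will be measured on the test function. It also learns linear predictors of all other values from the landmarks.

### 5.1 Cells and Moment Estimates

Let $\nu$ be the uniform distribution on $\mathfrak X$. Divide $\mathfrak X$ into $M$ cells: single points in (F), and equal cubes in (C), where $M$ is a tuning parameter. Put $p=m/M$.

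Each cell carries $q$ basis functions supported on it. In (F), $q=1$ and the basis function is the indicator. In (C), they are rescaled Legendre polynomials of total degree less than $\alpha$. Stack them in $\psi(x)\in\mathbb R^{Mq}$, so that $M\int\psi\psi^\top d\nu=I$ and $\|\psi(x)\|\lesssim1$. Define

$$\theta=M\int f\psi\,d\nu,\qquad\Gamma=\mathbb E\theta\theta^\top,\qquad b^2=\mathbb E\|f-\psi^\top\theta\|_\infty^2.$$

In (F), $b=0$. In (C), $b\lesssim M^{-\alpha/d}$, by Taylor's theorem and because $f\mapsto\psi^\top\theta$ is a projection of bounded $L^\infty$ norm. A subscript $c$ or $A$ selects the coordinates of a cell or of a set of cells. Vectors on these coordinates are padded with zeros when necessary.

Assume $m\ge2$ and let $m'=\lfloor m/2\rfloor$. From each training function we extract pairs $(X_j,y_j)$, $j\le2m'$, with i.i.d. uniform inputs. This is immediate in (C). In (F), draw $2m'$ i.i.d. uniform labels from $\{1,\dots,M\}$, and assign distinct observed inputs at random to the distinct labels. A repeated label reuses its observation. Set

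$$Z=\frac M{m'}\sum_{j\le m'}y_j\psi(X_j),\qquad Z'=\frac M{m'}\sum_{m'<j\le2m'}y_j\psi(X_j).$$

Then $\mathbb EZZ'^\top=\Gamma+\tau I$, where $\tau=\sigma_*^2$ in (F) and $\tau=0$ in (C).

A *batch* consists of $n$ training functions. Its estimate $\hat\Gamma$ is the average of $(ZZ'^\top+Z'Z^\top)/2$ over the batch.

### 5.2 Learning Landmarks and Weights

For a landmark count $S$ and sufficiently large constants $C_0,C_1,C_2$, let

$$J=\lceil C_0L\rceil,\quad n=\Big\lfloor\frac N{C_1L^2}\Big\rfloor,\quad t=\Big\lfloor\frac T{C_1L^4S}\Big\rfloor,\quad K=C_2L^4,\quad\lambda=\frac1t+\frac Kp\Big(\sqrt{\frac Sn}+\frac Sn\Big).$$

We assess a predictor $W\theta_A$ of $\theta_c$, where $c\notin A$, by the per-function statistic

$$V=\Lambda_c-\langle Z_c,WZ'_A\rangle-\langle Z'_c,WZ_A\rangle+\langle WZ_A,WZ'_A\rangle+\hat\lambda\|W\|_F^2.$$

Here $\hat\lambda$ is computed in Algorithm 1, and

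$$\Lambda_c=\langle Z_c,Z_c'\rangle\ \text{ if }p>1,\qquad\Lambda_c=\frac M{m'}\sum_{j\le m'}y_j^2\,\mathbf 1\{X_j\in c\}\ \text{ if }p\le1.$$

The predictor's *score* is the median of $J$ batch averages of $V$.

**Algorithm 1: Pre-Train$(M,S)$.** If $S\ge M$, make every cell a landmark and stop. Otherwise proceed as follows, using fresh batches at each step.

1. Fix a set $A_0$ of $S$ cells. Let $\hat\tau$ be the median, over $J$ batches, of the smallest eigenvalue of $\hat\Gamma_{A_0A_0}$. Put $\hat\lambda=\lambda-\hat\tau$. Let $B$ be the set of all cells.
2. While $|B|>S$, perform the following round.
   - Run $J$ independent *trials*. A trial draws a uniform $S$-element subset $A\subset B$ and makes its cells landmarks. From two batches it forms $\hat H_i=\hat\Gamma^{(i)}_{AA}+\hat\lambda I$, $i=1,2$. Let $U$ contain orthonormal eigenvectors of $\hat H_1$ for the eigenvalues above $3\lambda$. For each $c\in B\setminus A$, propose
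   $$W=\hat\Gamma^{(2)}_{cA}\,U(U^\top\hat H_2U)^+U^\top.$$
   - Score all proposals on $J$ further batches. Landmarks receive score $-\infty$. Every other cell receives the lowest score among its proposals.
   - Remove from $B$ the $\lceil|B|/2\rceil$ cells of lowest score. For each removed non-landmark $c$, store its best proposal $(A_c,W_c)$.
3. Make the remaining cells landmarks.

The proposals are regularized GP regression weights, restricted to the directions that the training data resolve. The scores share an unknown offset, which does not affect their ranking.

## 6 Bayesian Optimization with the Pre-trained Predictor

### 6.1 Inference and Query Strategy

**Algorithm 2.** In (F), $M$ is given. In (C), let $M$ range over $2^d,2^{2d},\dots$, up to $2^dT^{d/(2\alpha)}$. Let $S$ range over the powers of two below $2M$. Skip pairs with $t=0$, and pairs with both $S<M$ and $n=0$. For each remaining pair, perform one *run*:

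1. Call Pre-Train$(M,S)$. Different runs may share training data.
2. In each landmark cell $c$, query $f$ at $t$ independent uniform points $X$. Let $\hat\theta_c$ be the average of $y\,\psi_c(X)$.
3. For every other cell, put $\hat\theta_c=W_c\hat\theta_{A_c}$. Nominate a point maximizing $\psi^\top\hat\theta$ to within $1/T$.

Finally, divide $\lfloor T/2\rfloor$ queries equally among the nominees, and recommend the one with the highest average. If there are no nominees, recommend any point.

There are $O(L^2)$ runs. Each uses $O(L^2)$ batches and $O(L^2S)$ landmarks. Both budgets are therefore respected when $C_1$ is large enough.

### 6.2 Theoretical Analyses on Regret Bounds

With $p=m/M$, define

$$\Phi(M)^2=\min\left\{\frac MT,\ \ \frac\rho T+\frac\rho{Np}+\frac1{\sqrt{Np(1+p)}}+\Big(\frac{\rho^2}{TNp^2}\Big)^{1/3}\right\}.\tag{2}$$

In (F), let $\Psi=\min\{1,\Phi(M)\}$. In (C), let $\Psi$ be the minimum of $T^{-\alpha/(2\alpha+d)}$ and

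$$\sqrt{\frac\rho T}+\Big(\frac\rho{Nm}\Big)^{\frac\alpha{2\alpha+d}}+\min\Big\{(Nm)^{-\frac\alpha{4\alpha+d}},(Nm^2)^{-\frac\alpha{4\alpha+2d}}\Big\}+\Big(\frac{\rho^2}{TNm^2}\Big)^{\frac\alpha{6\alpha+2d}}.\tag{3}$$

**Theorem 1.** Let $m\ge2$. In (C), assume also $N\ge C\rho L^6$. For every ground truth in $\mathcal P(\rho)$, with probability at least $1-\delta$, Algorithm 2 has

$$R_T\le CL^4\,\Psi.$$

**Theorem 2.** Let $\ell=\log(eMT)$ in (F) and $\ell=\log(eT)$ in (C), and assume $\rho\ge C\ell^2$. For every algorithm, there is a ground truth in $\mathcal P(\rho)$, with $\mu^*=0$ and $\sigma_*=1$, such that

$$\Pr\big[R_T\ge\kappa\,\ell^{-3/2}\,\Psi\big]\ge\kappa.$$

If $m=1$, this holds for every $N$ with $\Psi$ replaced by $\min\{1,\sqrt{M/T}\}$ in (F), and by $T^{-\alpha/(2\alpha+d)}$ in (C).

The proofs are in Appendices A and B.

### 6.3 Understanding the Bounds

*The terms of (2).* The term $M/T$ is the cost of ignoring the training data. The term $\rho/T$ is present even when the prior is known. The term $\rho/(Np)$ is the cost of learning about $\rho$ coefficients per cell from $Np$ observations. The next term comes from a single cell whose extra variance is too small to detect.

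The last term comes from a weak low-rank component spread over $S$ cells. Measuring it costs $S/T$ in squared error, and training cannot resolve it when its variance is below $\rho/(p\sqrt{NS})$. The worst $S$ makes these two quantities equal.

*Number of training functions.* In (F) with $\rho\le\min\{M,T\}$, the known-prior rate $\sqrt{\rho/T}$ is attained, up to logarithms, once

$$Nm^2\ge M^2T^2/\rho.$$

If $Nm^2$ falls short by a factor $g\ge1$, then $\Psi\ge\min\{1,\sqrt{M/T},g^{1/6}\sqrt{\rho/T}\}$. What matters is thus the number of pairs of observations on a common function.

For a continuous example, take $\alpha=d=1$, $m=2$ and polylogarithmic $\rho$. Up to logarithms, the rate is

$$\min\{T^{-1/3},\ T^{-1/2}+N^{-1/5}+(NT)^{-1/8}\}.$$

Pre-training begins to help at $N\approx T^{5/3}$ and reaches $T^{-1/2}$ at $N\approx T^3$.

*Matching inputs.* For $m=M$ and $N\ge T$, the small modification in Appendix A.4 gives

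$$R_T\lesssim L^4\big(\sqrt{\rho/T}+\sigma_*(\rho/T)^{1/4}\big).\tag{4}$$

Under our normalization and up to logarithms, this recovers (1) at every noise level and replaces its floor $\sigma_*$ by a vanishing term.

## 7 Discussion

The guarantees are for Algorithm 2. We do not show that GP-UCB or probability of improvement with a likelihood-trained prior attains them. The algorithm uses a known bound on the scale, including the mean, which (1) does not require. In (C) it also uses $\alpha$.

The rates are sharp in the worst case over $\sigma_*\le1$. Their dependence on a vanishing noise level under sparse designs remains open, as do the exact logarithmic factors. Training inputs chosen adaptively, such as past BO trajectories, are outside our model.

## 8 Conclusion

Pre-training has vanishing-regret guarantees without shared inputs or a finite domain. For uniformly random training inputs, (2) and (3) give the minimax rates up to logarithmic factors, under the conditions of Theorems 1 and 2.

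## Appendix A. Proof of Theorem 1

We use three published inequalities.

**(T)** (Tropp, 2016, Theorem I.) For independent centered $k\times k$ random matrices $Y_i$, let $v=\max\{\|\sum\mathbb EY_iY_i^\top\|,\|\sum\mathbb EY_i^\top Y_i\|\}$. Then

$$\mathbb E\Big\|\sum Y_i\Big\|\lesssim\sqrt{v\log2k}+\log(2k)\,\big(\mathbb E\max_i\|Y_i\|^2\big)^{1/2}.$$

**(HJ)** (Hoffmann-Jørgensen's inequality; Ledoux and Talagrand, 1991, Theorem 6.20, after centering.) For independent random vectors $\chi_j$ with sum $\xi$, and $s\ge2$,

$$(\mathbb E\|\xi\|^s)^{1/s}\lesssim s\Big[(\mathbb E\|\xi\|^2)^{1/2}+(\mathbb E\max_j\|\chi_j\|^s)^{1/s}\Big].$$

**(G)** (Gaussian concentration; Ledoux and Talagrand, 1991, §3.1.) A separable Gaussian process $g$ satisfies $\|g\|_\infty\lesssim(\mathbb E\|g\|_\infty^2)^{1/2}\sqrt{\log(2/\delta)}$ with probability at least $1-\delta$.

Below, "with high probability" means with failure probability at most $\delta/10$. We use fewer than ten such events. Every $M$ considered satisfies $\log M\lesssim L$.

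Call a run *regular* if

$$600\rho\le S<M,\qquad n\ge K\rho,\qquad t\ge1,\qquad\lambda\le S.$$

In A.1 and A.2 we fix a regular run, and the implied constants do not depend on $C_2$. The definition of $\lambda$ gives

$$\lambda\ge\frac ST,\qquad\frac1{np}\le\frac\lambda{KS},\qquad\frac1{p\sqrt n}\le\frac\lambda{K\sqrt S}.\tag{5}$$

### A.1 Effective Dimension and Moment Estimates

**Lemma 3.** If $|A|\le S+1$ and $\eta\ge\lambda/2$, then

$$\mathrm{df}_A(\eta):=\operatorname{tr}\big[\Gamma_{AA}(\Gamma_{AA}+\eta I)^{-1}\big]\le28\rho.$$

*Proof.* Write $k^*(x,x')=\langle\phi(x),\phi(x')\rangle$ with $\|\phi(x)\|\le1$. Define

$$\Omega_s=\sum_{i\le s}\phi(x_i)\otimes\phi(x_i),\qquad v_s(x)=\langle\phi(x),(I+\Omega_s)^{-1}\phi(x)\rangle,$$

where $x_s$ maximizes $v_{s-1}$. Since $\sigma_*\le1$,

$$\sum_{s\le T}\log(1+v_{s-1}(x_s))=\log\det(I+\Omega_T)\le2\rho.$$

The functions $v_s$ decrease in $s$ and take values in $[0,1]$. Hence $\sup_xv_T(x)\le3\rho/T$.

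Let $P$ project onto the eigenspaces of $\Omega_T$ with eigenvalue above 1. Its rank is at most $3\rho$. Also $I-P\preceq2(I+\Omega_T)^{-1}$, so $\|(I-P)\phi(x)\|^2\le6\rho/T$.

Split $\Gamma=\Gamma^1+\Gamma^2$, where $\Gamma^1$ comes from $\mu^*$ and $P\phi$, and $\Gamma^2$ comes from $(I-P)\phi$. Both are positive semidefinite, and $\Gamma^1$ has rank at most $1+3\rho$. Bessel's inequality gives $\operatorname{tr}\Gamma^2_{cc}\le6\rho/T$. By Weyl's inequalities and (5),

$$\mathrm{df}_A(\eta)\le1+3\rho+\frac{6\rho|A|}{T\eta}\le28\rho.\qquad\blacksquare$$

Let $\mathcal G$ be the $\sigma$-field generated by one training function. In (F), include also its noise variables at all $M$ inputs. Given $\mathcal G$, the pairs $(X_j,y_j)$ are i.i.d., so $Z$ and $Z'$ are i.i.d. Put

$$Q(v)=v^\top\Gamma v+\|v\|^2/p.$$

**Lemma 4.** For fixed $u,v$ and $s\ge1$,

$$\big\|\mathbb E[(v^\top Z)^2\mid\mathcal G]\big\|_{L^s}\lesssim sQ(v),\qquad\mathbb E[(u^\top Z)^2(v^\top Z')^2]\lesssim Q(u)Q(v).$$

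*Proof.* The conditional second moment is at most

$$G_v=(v^\top\mathbb E[Z\mid\mathcal G])^2+\frac{M^2}{m'}\int(v^\top\psi(x))^2\,\mathbb E[y^2\mid\mathcal G,X=x]\,d\nu(x).$$

Since $\tau\le1/p$ and $m'\ge m/3$, we have $\mathbb EG_v\le7Q(v)$. The variable $G_v$ is a nonnegative mixture of squares of possibly non-centered Gaussians. Each such square satisfies $\|g^2\|_{L^s}\lesssim s\,\mathbb Eg^2$, so Minkowski's inequality proves the first claim.

By conditional independence, the second expectation is at most $\mathbb EG_uG_v$. Apply Cauchy–Schwarz. ∎

**Lemma 5.** Fix $A$ with $|A|=S$ and $\eta\in[\lambda/2,2\lambda]$. Let $H=\Gamma_{AA}+\eta I$. With probability at least $0.99$, a batch satisfies

$$-H/8\preceq\hat\Gamma_{AA}-\Gamma_{AA}-\tau I\preceq H/8.$$

*Proof.* Put $\xi=H^{-1/2}Z_A$, $\xi'=H^{-1/2}Z_A'$, $\omega=1+1/(p\eta)$ and $D=28\rho+Sq/(p\eta)$. Then $Q(H^{-1/2}u)\le\omega\|u\|^2$, and Lemma 3 gives $\sum_jQ(H^{-1/2}e_j)\le D$.

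Apply (T) to $Y_i=(\xi_i\xi_i'^\top-\mathbb E\xi\xi'^\top)/n$. By Lemma 4, regularity and (5),

$$v\lesssim\frac{\omega D}n\lesssim\frac\rho n+\frac S{np\lambda}+\frac S{np^2\lambda^2}\lesssim\frac1K.$$

Given $\mathcal G$, the vector $\xi$ is a sum of $m'$ independent vectors of norm $O(|y_j|/(p\sqrt\lambda))$. Take $s=4L$, so that $\|\max_j|y_j|\|_{L^s}\lesssim\sqrt L$. Apply (HJ) conditionally, and then the first part of Lemma 4, to obtain

$$(\mathbb E\|\xi\|^s)^{2/s}\lesssim L^3\Big(D+\frac1{p^2\lambda}\Big)\lesssim\frac{L^3n}K.$$

The last step uses $1/(np^2\lambda)\le\lambda/(K^2S)\le1/K$. Since $n^{2/s}\lesssim1$, it follows that $(\mathbb E\max_i\|Y_i\|^2)^{1/2}\lesssim L^3/K$.

Hence $\mathbb E\|\sum Y_i\|\lesssim\sqrt{L/K}+L^4/K$, and this expectation is below $1/800$ for large $C_2$. Symmetrizing does not increase the norm. Markov's inequality finishes the proof. ∎

### A.2 Bounding the Pre-trained Predictions

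Let $g$ be the smallest eigenvalue of $\Gamma_{A_0A_0}$. Lemma 3 gives $Sg/(g+\lambda)\le28\rho\le S/10$, so $g\le\lambda/9$. On the event of Lemma 5 with $\eta=\lambda$, the smallest eigenvalue of $\hat\Gamma_{A_0A_0}$ lies in $[\tau-\lambda/8,\tau+\lambda/4]$. By Hoeffding's inequality, so does the median $\hat\tau$, with high probability.

Condition on such a value of $\hat\tau$, and define

$$\eta=\hat\lambda+\tau\in[3\lambda/4,5\lambda/4],\qquad F_{c,A}(W)=\mathbb E_\theta\|\theta_c-W\theta_A\|^2+\eta\|W\|_F^2.$$

**Lemma 6.** With probability at least $1/2$, a trial has $F_{c,A}(W)\lesssim\rho\lambda/S$ for at least half of the cells $c\in B\setminus A$.

*Proof.* Choose $c$ uniformly from $B\setminus A$. By Markov's inequality, it suffices to show that the bound fails for this $c$ with probability at most $1/4$. Put $H=\Gamma_{AA}+\eta I$.

*Step 1: the best weights.* The minimum of $F_{c,A}$ is $\operatorname{tr}\Sigma$, where $\Sigma=\Gamma_{cc}-\Gamma_{cA}H^{-1}\Gamma_{Ac}$. Let $A'=A\cup\{c\}$. By block inversion, the $c$-block of $\Gamma_{A'A'}(\Gamma_{A'A'}+\eta I)^{-1}$ is $\Sigma(\Sigma+\eta I)^{-1}$.

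Given $A'$, the cell $c$ is uniform in $A'$. By Lemma 3, the trace of this block has mean at most $28\rho/S$. With probability at least $0.9$, the trace is at most $280\rho/S\le1/2$. Then $\Sigma\preceq\eta I$, and so $\operatorname{tr}\Sigma\le560\rho\eta/S$.

*Step 2: restriction to the span of $U$.* By Lemma 5, with probability at least $0.98$, both $\hat H_i$ lie between $\frac78H$ and $\frac98H$. A unit vector $u\in\operatorname{span}U$ then has $u^\top Hu>8\lambda/3>2\eta$, so $u^\top\Gamma_{AA}u>\eta$. Thus $\dim\operatorname{span}U\le2\,\mathrm{df}_A(\eta)\le56\rho$.

For a coordinate $j$ of cell $c$, let $F_j(w)=\mathbb E(\theta_j-w^\top\theta_A)^2+\eta\|w\|^2$. Let $w_0$ be its minimizer, and $w_U$ its minimizer over $\operatorname{span}U$. Then

$$F_j(w_U)\le F_j(w_0)+\|(I-UU^\top)w_0\|_H^2\le F_j(w_0)+\tfrac{24}7\lambda\|w_0\|^2\le6F_j(w_0).$$

The dimension bound and this inequality use only the event for the first batch.

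*Step 3: estimation.* Let $\hat w$ be row $j$ of the proposal, and put $\zeta=\hat\Gamma^{(2)}_{Aj}-\hat H_2w_U$. Let $(u_i)$ be an $H$-orthonormal basis of $\operatorname{span}U$. The normal equations and $\hat H_2\succeq\frac78H$ give

$$F_j(\hat w)-F_j(w_U)=\|\hat w-w_U\|_H^2\le(8/7)^2\sum_i(u_i^\top\zeta)^2.$$

Condition only on $A$, $c$ and the first batch. Each $u_i^\top\zeta$ has mean zero, and differs from $u_i^\top\hat\Gamma^{(2)}(e_j-w_U)$ by a constant. With $\omega=1+1/(p\eta)$, we have $Q(u_i)\le\omega$ and $Q(e_j-w_U)\le\omega F_j(w_U)+1/p$. Lemma 4 yields

$$\mathbb E\sum_i(u_i^\top\zeta)^2\lesssim\frac{\rho\omega^2}nF_j(w_U)+\frac{\rho\omega}{np}\lesssim F_j(w_U)+\frac{\rho\lambda}S.$$

The last step uses (5) and $\rho\le\min\{n,S\}$.

Sum over the $q$ coordinates and apply Markov's inequality with failure probability $0.1$. The total failure probability is at most $0.22$. ∎

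Put $\gamma=(np(1+p))^{-1/2}$. Put $o=\tau$ if $p>1$, and $o=\sigma_*^2$ otherwise.

**Lemma 7.** Fix $A$, $c\notin A$ and $W$, and write $F=F_{c,A}(W)$. With probability at least $1-e^{-J/8}$,

$$|\mathrm{score}-o-F|\le F/2+C(\gamma+\lambda/S)+b^2.$$

*Proof.* We have $\mathbb EV=F+o+\beta_c$. If $p>1$, then $\beta_c=0$. Otherwise $\beta_c=M\,\mathbb E\int_c(f-\psi^\top\theta)^2d\nu\in[0,b^2]$.

If $p>1$, the random part of $V$ is $\langle Z_c-WZ_A,Z'_c-WZ'_A\rangle$. Lemma 4 gives

$$\operatorname{sd}(V)\lesssim F+(1+\|W\|_F^2)/p.$$

If $p\le1$, expanding the square gives $\mathbb E\Lambda_c^2\lesssim1+1/p\lesssim1/p$. Also $Q(e_j)\le2/p$, and the rows $w_j$ of $W$ satisfy $\sum_jQ(w_j)\le2+2F+\|W\|_F^2/p$. Applying Lemma 4 to the three inner products in $V$ gives

$$\operatorname{sd}(V)\lesssim p^{-1/2}+\sqrt{F/p}+F+(\|W\|_F+\|W\|_F^2)/p.$$

In both cases, (5) and $\lambda\|W\|_F^2\le\frac43F$ imply

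$$\operatorname{sd}(V)/\sqrt n\lesssim\gamma+\sqrt{F\lambda/S}+F/\sqrt K.$$

A batch average is within $2\operatorname{sd}(V)/\sqrt n$ of $\mathbb EV$ with probability at least $3/4$. By Hoeffding's inequality, the median has this property with probability at least $1-e^{-J/8}$. Apply the arithmetic–geometric mean inequality and take $C_2$ large. ∎

**Lemma 8.** Let $\varepsilon^2=\rho\lambda/S+\gamma+b^2$. With high probability, every stored predictor satisfies $F_{c,A_c}(W_c)\lesssim\varepsilon^2$.

*Proof.* There are $O(L)$ rounds, and each uses data independent of earlier rounds. For large $C_0$, a union bound shows that, with high probability, every round contains a successful trial in the sense of Lemma 6, and Lemma 7 holds for every proposal.

In each round, at least $S+(|B|-S)/2$ cells then have score at most $o+C\varepsilon^2$. Every removed cell therefore has such a score. Lemma 7 now bounds the value of $F$ for its stored predictor. ∎

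### A.3 Bounding the Regret

By a union bound in (F) and by (G) in (C), with high probability

$$\|f\|_\infty\lesssim\sqrt L,\qquad\|f-\psi^\top\theta\|_\infty\lesssim b\sqrt L.\tag{6}$$

*One run.* Consider a regular run, and condition on its pre-training, which is independent of $f$. Each $\theta_c-W_c\theta_{A_c}$ is Gaussian with second moment $O(\varepsilon^2)$. With high probability, all of them have norm $O(\varepsilon\sqrt L)$.

Now condition also on $f$. For $w$ supported on landmarks, $w^\top(\hat\theta-\theta)$ is a sum of independent centered sub-Gaussian terms. Its variance proxy is $O((1+\|f\|_\infty^2)\|w\|^2/t)$. Apply this to the landmark coordinate vectors and to the rows of all $W_c$, noting that

$$\|W_c\|_F^2/t\le\lambda\|W_c\|_F^2\lesssim\varepsilon^2.$$

A union bound and (6) give, with high probability,

$$\|f-\psi^\top\hat\theta\|_\infty\lesssim L(\varepsilon+t^{-1/2}).\tag{7}$$

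If instead $S\ge M$ and $t\ge1$, every cell is a landmark, and (7) holds with $\varepsilon=b$.

The nominee's regret is at most twice the left side of (7), plus $1/T$. The final selection adds $O(\sqrt{L^3/T})$ with high probability. This is negligible, since $\Phi(M)\ge T^{-1/2}$.

*Choice of $S$.* Fix an $M$ considered by the algorithm, and write $\Phi=\Phi(M)$. We claim that

$$R_T\lesssim L^4(b+\min\{1,\Phi\}).\tag{8}$$

If $\Phi\ge\kappa L^{-3}$, this follows from (6). Assume otherwise, with $\kappa$ sufficiently small. Let $\Phi_1^2$ be the second argument of the minimum in (2). Let $S_1$ be the smallest power of two that is at least

$$\max\big\{600\rho,\ (\rho T/(p\sqrt N))^{2/3}\big\}.$$

Then $S_1/T\lesssim\Phi_1^2$.

Suppose first that $S_1\ge M$ or $M/T\le\Phi_1^2$. Then $M/T\lesssim\Phi^2$. The run with $M\le S<2M$ has $t\ge1$ and $1/t\lesssim L^4\Phi^2$, so (7) gives (8).

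Otherwise $\Phi=\Phi_1$, and we take $S=S_1<M$. Again $t\ge1$ and $1/t\lesssim L^4\Phi^2$. The condition $n\ge K\rho$ holds by assumption in (C). In (F) it follows from $\rho/N\le\Phi^2\le\kappa^2L^{-6}$. Moreover,

$$\frac{\rho\lambda}S\lesssim L^4\frac\rho T+L^5\frac\rho{p\sqrt{NS}}+L^6\frac\rho{Np}\lesssim L^6\Phi^2,\qquad\gamma\lesssim L\Phi^2.$$

In particular $\lambda\le S$, so the run is regular. Since $\varepsilon\lesssim L^3\Phi+b$, (7) gives (8). This proves the theorem in (F).

*Choice of $M$ in (C).* On real $M\ge1$, the function $\Phi$ is continuous and nondecreasing. It satisfies $\Phi(1)=T^{-1/2}$ and $\Phi(gM)\le\sqrt g\,\Phi(M)$ for $g\ge1$. Hence $\Phi(\bar M)=\bar M^{-\alpha/d}$ for a unique $\bar M\in[1,T^{d/(2\alpha)}]$.

Up to constants, $\Phi$ is built from nondecreasing monomials in $M$ by minima and maxima. Its crossing value with $M^{-\alpha/d}$ is the same combination of their crossing values. These are $T^{-\alpha/(2\alpha+d)}$ and the terms of (3). The algorithm considers some $M_*\in[\bar M,2^d\bar M]$, for which

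$$\Phi(M_*)\asymp M_*^{-\alpha/d}\asymp\Psi.\tag{9}$$

Apply (8) at $M_*$. ∎

### A.4 Proof of (4)

When $m=M$, take both $Z$ and $Z'$ to be the full observation vector, and put $\Lambda_c=Z_c^2$. Treat $p$ as a tuning parameter ranging over the powers of two in $[1,T]$. There are still $O(L^2)$ runs.

Consider the largest such $p\le\sigma_*^{-2}$. Then $\tau=\sigma_*^2\le1/p$, and Lemma 4 holds with $G_v=(v^\top Z)^2$. It directly gives the moment bound for $\xi$ in Lemma 5. Lemma 7 follows from its first case, with $o=\tau$. The other arguments are unchanged.

Thus $R_T\lesssim L^4\Phi$ with this $p$, provided $N\ge C\rho L^6$. For $N\ge T$,

$$\Phi^2\lesssim\frac\rho T+\frac1{p\sqrt T}+\Big(\frac\rho{Tp}\Big)^{2/3}\lesssim\frac\rho T+\frac1p\sqrt{\frac\rho T}.$$

Since $1/p\lesssim\sigma_*^2+1/T$, (4) follows. If $T\le N<C\rho L^6$, it follows from (6) instead. ∎

## Appendix B. Proof of Theorem 2

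### B.1 Reduction to Locating a Cell

Fix $M\ge2$ cells, taking $M=M_*$ in (C). In this appendix put $\ell=\log(eMT)$, which changes $\ell$ by at most a constant factor. We may assume $\rho\ge64\ell^2$. Put $h=1$ in (F) and $h=M^{-\alpha/d}$ in (C).

By (2) and (9), it suffices to prove a lower bound of order

$$\ell^{-3/2}\min\{h^2,M/T,\Theta\}^{1/2}\tag{10}$$

for each of the four summands $\Theta$ in (2).

In (F), let $\varphi_c$ be the indicator of cell $c$. In (C), let it be a rescaled smooth bump supported inside the cell, with values in $[0,1]$ and maximum 1. We take $\sigma_*=1$ and priors of the form

$$f=a\sum_{c\le S}\langle u_c,\vartheta\rangle\varphi_c,\qquad\vartheta\sim\mathcal N(0,I_r),\quad\|u_c\|\le1,\quad2\le S\le M.$$

Since $\mathbb E\max_c\langle u_c,\vartheta\rangle^2\lesssim\ell$, both assumptions hold when $a^2\le\kappa_1h^2/\ell$. The trace and rank of the Gram matrix give

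$$\rho_T\le\tfrac12\min\{Ta^2,\ r\log(1+T)\}.\tag{11}$$

The *transcript* consists of the training data, queries, responses and recommendation.

**Lemma 9.** Draw the ground truth at random. Let $E_1,\dots,E_S$ be disjoint events, each of probability at least $\kappa_0/S$. Suppose that on $E_j$, every point outside cell $j$ has regret at least $g$. Let $P_j$ be the law of the transcript given $E_j$. If some law $P_0$ satisfies

$$\frac1S\sum_j\mathrm{KL}(P_0\|P_j)\le\frac18,$$

then some fixed ground truth has $\Pr[R_T\ge g]\ge\kappa_0/4$.

*Proof.* Pinsker's and Jensen's inequalities give

$$\frac1S\sum_jP_j(\hat x\in\text{cell }j)\le\frac1S+\frac14\le\frac34.$$

Summing over the $E_j$ gives $\Pr[R_T\ge g]\ge\kappa_0/4$ on average over ground truths. ∎

Consider two fixed pairs, each consisting of a ground truth and a test function. Suppose the test functions differ only in cell $j$, by at most $\Delta$. By the chain rule, the divergence between their transcripts is at most

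$$N\,\mathrm{KL}_1+\tfrac12\Delta^2\,\mathbb ET_j.\tag{12}$$

Here $\mathrm{KL}_1$ is the divergence for the data of one training function, and $T_j$ counts queries in cell $j$ under the first pair. For mixtures, joint convexity lets us average (12) over any coupling. We always have $\sum_j\mathbb E_{P_0}T_j\le T$.

If $\Sigma,\Sigma'\succeq I$ and $E=\Sigma-\Sigma'$, then bounding the divergence by its symmetrization gives

$$\mathrm{KL}(\mathcal N(0,\Sigma)\|\mathcal N(0,\Sigma'))\le\tfrac12\operatorname{tr}(\Sigma^{-1}E\Sigma'^{-1}E)\le\tfrac12\|E\|_F^2.\tag{13}$$

Finally, let $n_c$ count the inputs of one training function in cell $c$. In both designs,

$$\mathbb En_c=p,\qquad\mathbb En_c^2\le p(1+p),\qquad\mathbb En_jn_c\le p^2\quad(j\ne c).$$

### B.2 One Hidden Cell

Take $S=M$ and $f=a\vartheta\varphi_j$, where $r=1$ and the location $j$ is uniform. Let $E_j$ say that the location is $j$ and that the test coefficient $\vartheta$ lies in $[1,2]$. Let $P_0$ be the transcript law when all functions vanish.

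By (12) and (13), the average divergence is at most $\frac12Na^4p(1+p)+2a^2T/M$. Choose

$$a^2=\kappa_1\ell^{-1}\min\{h^2,\ M/T,\ (Np(1+p))^{-1/2}\}.$$

The priors belong to $\mathcal P(\rho)$ by (11). Lemma 9 applies with $g=a$ and proves (10) for the third summand.

### B.3 Independent Cells

We first define events that are also used in B.4. Let $z_1,\dots,z_S$ be i.i.d. with a symmetric density. Assume $\Pr[z>s]\le e^{-s^2/2}$ for $s\ge0$, and that the log-density is $8\sqrt\ell$-Lipschitz on $[0,4\sqrt\ell]$.

Define $s_0\in[0,\sqrt{2\ell}]$ by $\Pr[z>s_0]=1/S$. Call $z$ *low* if it lies in $[-3\sqrt\ell,s_0]$, and *high* if it lies in $(s_0+\ell^{-1/2},3\sqrt\ell+\ell^{-1/2}]$. The tail beyond $3\sqrt\ell$ has mass at most $1/(8S)$. A shift by $\ell^{-1/2}$ changes the density by at most a factor $e^8$. Hence

$$\Pr[\text{low}]\ge1-\frac9{8S}\ge\frac7{16},\qquad\Pr[\text{high}]\ge\frac{7e^{-8}}{8S}.$$

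Let $E_j$ say that $z_j$ is high and all others are low. Then $\Pr[E_j]\gtrsim1/S$. Let $P_0$ be the transcript law given that all $z_c$ are low. Couple the two conditional laws by replacing $z_j$ with an independent high value $z_j'$. Then $|z_j-z_j'|\le7\sqrt\ell$.

Now take standard normal $z_c$ and

$$f=a\sum_{c\le S}z_c\varphi_c,\qquad S=\min\{M,\lfloor\rho\rfloor\},\qquad a^2=\kappa_1\ell^{-1}\min\{h^2,S/T\}.$$

By (11), $\rho_T\le\rho$. The prior is fixed, so $\mathrm{KL}_1=0$. The average of (12) is $O(a^2\ell T/S)$, which is at most $1/8$ for small $\kappa_1$. Lemma 9 applies with $g=a/\sqrt\ell$. This proves (10) for $\Theta=\rho/T$, even when the prior is known.

### B.4 A Weak Low-rank Component

Take $r=\lfloor\rho/\ell\rfloor\ge32\ell$, and let the $u_c$ be i.i.d. uniform on the unit sphere in $\mathbb R^r$. By (11), $\rho_T\le\rho$.

For the test coefficient $\vartheta$, put $v=\vartheta/\|\vartheta\|$ and write

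$$u_c=\frac{z_c}{\sqrt r}\,v+\sqrt{1-z_c^2/r}\;w_c.$$

Given $\vartheta$, all the $z_c$ and $w_c$ are independent, and $w_c$ is uniform on the unit sphere orthogonal to $v$. The density of $z_c$ is proportional to $(1-z^2/r)^{(r-3)/2}$. Its log-derivative is at most $2z$ in absolute value on $[0,4\sqrt\ell]$. The spherical cap bound gives $\Pr[z_c>s]\le e^{-s^2/2}$ (Ball, 1997, Lemma 2.2).

We may therefore use the events of B.3. Intersect them, and the event defining $P_0$, with $\{\frac12\le\|\vartheta\|/\sqrt r\le2\}$. This event is independent of the $z_c$ and has probability at least $1/2$. On $E_j$, the regret outside cell $j$ is at least $g=a/(2\sqrt\ell)$.

In the coupling, keep $\vartheta$, $w_j$ and all $u_c$ with $c\ne j$ unchanged. Replacing $z_j$ by $z'_j$ gives a *unit* vector $u'_j$ with

$$\|u_j-u_j'\|^2\le2(z_j-z_j')^2/r\le98\ell/r.$$

The test functions differ by at most $14a\sqrt\ell$. We bound the training divergence in two ways.

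First, reveal the coefficient vector of the training function. This can only increase the divergence, so

$$\mathrm{KL}_1\le\tfrac12pa^2\|u_j-u_j'\|^2\lesssim pa^2\ell/r.$$

Second, condition on the training inputs. Because $\|u_j\|=\|u_j'\|$, the two covariance matrices differ only in entries with exactly one input in cell $j$. By (13),

$$\mathrm{KL}_1\le a^4\sum_{c\le S,\ c\ne j}\mathbb E[n_jn_c]\,\langle u_j-u_j',u_c\rangle^2.\tag{14}$$

Given $\vartheta$, the vector $u_c$ is independent of $(u_j,u'_j)$. It is uniform on the sphere, conditioned on an event of probability at least $7/16$. Hence $\mathbb E\langle u_j-u_j',u_c\rangle^2\lesssim\ell/r^2$, and the average of (14) over the coupling is $O(Sp^2a^4\ell/r^2)$.

Combining these bounds in (12),

$$\frac1S\sum_j\mathrm{KL}(P_0\|P_j)\lesssim\ell\left(\frac{Ta^2}S+\min\Big\{\frac{Npa^2}r,\ \frac{NSp^2a^4}{r^2}\Big\}\right).$$

Lemma 9 therefore applies with

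$$a^2=\frac{\kappa_1}\ell\min\left\{h^2,\ \frac ST,\ \max\Big\{\frac r{Np},\frac r{p\sqrt{NS}}\Big\}\right\}.$$

Since $r\ge\rho/(2\ell)$, the choice $S=M$ proves (10) for $\Theta=\rho/(Np)$.

The last summand equals $S_0/T$, where $S_0=(\rho T/(p\sqrt N))^{2/3}$. If $S_0<2$, it is at most $\rho/T$ and is covered by B.3. Otherwise take $S=\min\{M,\lfloor S_0\rfloor\}$. Then $\rho/(p\sqrt{NS})\ge S_0/T$, and (10) follows. This proves the first claim of Theorem 2.

If $m=1$, then $n_jn_c=0$ for $j\ne c$, so (14) vanishes. We may take $S=M$ and $a^2=\kappa_1\ell^{-1}\min\{h^2,M/T\}$, whatever $N$ is. In (C), choose $M\asymp T^{d/(2\alpha+d)}$ in place of $M_*$. This proves the second claim. ∎

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- K. Ball (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
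- C. Cai, G. Li, Y. Chi, H. V. Poor and Y. Chen (2021). Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Ann. Statist.*
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford (2015). Uniform sampling for matrix approximation. *ITCS*.
- J. Duchi, V. Feldman, L. Hu and K. Talwar (2022). Subspace recovery from heterogeneous data with non-isotropic noise. arXiv:2210.13497.
- P. Hall, H.-G. Müller and J.-L. Wang (2006). Properties of principal component methods for functional and longitudinal data analysis. *Ann. Statist.*
- W. Kong, R. Somani, Z. Song, S. Kakade and S. Oh (2020). Meta-learning for mixed linear regression. *ICML*.
- M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- J. A. Lin, S. Ament, L. C. Tiao, D. Eriksson, M. Balandat and E. Bakshy (2026). Empirical Gaussian processes. arXiv:2602.12082.
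- K. Lounici (2014). High-dimensional covariance matrix estimation with missing observations. *Bernoulli*.
- C. Musco and C. Musco (2017). Recursive sampling for the Nyström method. *NeurIPS*.
- M. Simchowitz et al. (2021). Bayesian decision-making under misspecified priors with applications to meta-learning. arXiv:2107.01509.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.
- J. Tropp (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*.
- S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia and D. Shiu (2021). Optimal order simple regret for Gaussian process bandits. arXiv:2108.09262.
- H. Wang (2026). Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049.
- Z. Wang, B. Kim and L. P. Kaelbling (2018). Regret bounds for meta Bayesian optimization with an unknown Gaussian process prior. *NeurIPS*.
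- Z. Wang, G. E. Dahl, K. Swersky, C. Lee, Z. Nado, J. Gilmer, J. Snoek and Z. Ghahramani (2024). Pre-trained Gaussian processes for Bayesian optimization. *JMLR* 25. arXiv:2109.08215.
- S. Yan and F. Yao (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
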